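# Stable Matching with Multi-Modal Priorities Is PPAD-Complete, Even Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study many-to-one markets in which each resident has one preference list, while each hospital has $q$ seats and $\ell$ rankings, called layers. A layer supports an applicant if it ranks her at least as high as the $t$-th best admitted resident. Song, Nguyen, and Lin call a matching stable if admitted residents have at least as much support as rejected ones. They prove that approximately stable matchings always exist when $t$ is large compared to $\ell$. We determine how hard it is to find one.

For fixed $\ell\ge4$ and a fixed ratio $t/q<1$, the problem is solvable in polynomial time if $t/q\le1/\ell$. Otherwise it is PPAD-complete, for large $q$ and a small constant relative error. For every integer $c\ge2$, with $O(c^{20})$ layers and suitable $q$ and $t$, it remains PPAD-complete when capacities, ranks, and supports may all be off by a factor of $c$.

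For a many-to-one version of the $\alpha$-layer stability of Chen, Niedermeier, and Skowron, with $2\le\alpha<\ell$ and large $q$, the complexity changes at $t/q=(\ell-\alpha+1)/\ell$. Search is PPAD-complete just below this ratio, and existence is NP-complete between this ratio and $1$. All hardness results hold even if all hospitals use the same $\ell$ rankings and each resident lists at most two hospitals.

## 1 Introduction

A hospital that selects residents consults examination scores, interviews, and references, and these rarely agree. Chen, Niedermeier, and Skowron [3] modeled such *multi-modal* preferences by giving each agent one ranking per criterion, or *layer*. They found that both parts of the Gale–Shapley theorem [8] are lost: stable matchings need not exist, and deciding whether they do is usually NP-hard.

Existence returns when hospitals have many seats. Say that a layer *supports* an applicant if it ranks fewer than $t$ admitted residents above her. For example, take three large groups of applicants, ranked

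$$A\succ B\succ C,\qquad B\succ C\succ A,\qquad C\succ A\succ B,$$

with a common order inside each group. Let $t=200$, and let a hospital with $300$ seats admit the best $100$ of each group. Every admitted resident is supported by two layers and every rejected one by a single layer. The hospital can therefore justify all its decisions by a cutoff on support.

Song, Nguyen, and Lin [14] proved that every market has a matching with such cutoffs, after changing $t$ and the capacities by $O(\ell)$. Their proof uses a fixed-point theorem. We ask whether the algorithmic part of the Gale–Shapley theorem can be recovered as well.

If a hospital can reserve $t$ seats for each layer, then deferred acceptance does the job. We show that for four or more layers, and large capacities, this is the only tractable range of ratios $t/q<1$, unless all of PPAD can be solved in polynomial time. With enough layers, no constant approximation factor helps.

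### 1.1 Related work

Our starting point is the model of Chen et al. [3]. Miyazaki and Okamoto [11] and Bentert et al. [1] study related existence questions for one-to-one matchings. Our hard instances combine versions of two restrictions from [3]: one side has single-layered preferences, and the other has uniform preferences in each layer.

The closest work is that of Song et al. [14]. The cutoff notion and the existence theorem are theirs, and their method of rounding a fractional equilibrium follows Nguyen and Vohra [12]. For one hospital, the notion strengthens Condorcet winning sets and undominated sets [2, 6, 13]. We know of no earlier hardness result for computing these matchings.

Kintali et al. [9] proved PPAD-completeness for several fractional stability problems. Csáji [4] recently did so for several integral ones, and uses copies of applicants to handle fixed additive changes of capacities. We reduce from the Pure-Circuit problem of Deligkas et al. [5]. The difficulty in our setting is that a hospital is described only by linear orders, chooses its own cutoff, and may make multiplicative errors.

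### 1.2 Our contributions

Section 2 defines $c$-cutoff stability and $\alpha$-layer stability. Section 3 gives the tractable cases and membership in PPAD. The main results are the dichotomy in Section 4, the inapproximability theorem in Section 5, and the threshold for $\alpha$-layer stability in Section 6. Table 1 summarizes them.

| Notion | Parameters | Complexity |
|---|---|---|
| $1$-cutoff | $\ell\le2$ or $\gamma\le1/\ell$ | polynomial (Prop. 3.1) |
| $c$-cutoff, $c>1$ near $1$ | $\ell\ge4$, $\gamma>1/\ell$ | PPAD-complete (Thm. 4.3) |
| $c$-cutoff, $c>1$ near $1$ | $\ell=3$, $\gamma\ge2/3$ | PPAD-complete (Cor. 6.6) |
| $c$-cutoff, any integer $c\ge2$ | $\ell=O(c^{20})$, suitable $q,t$ | PPAD-complete (Thm. 5.1) |
| $\alpha$-layer | $\gamma\le1/\alpha$ | polynomial (Prop. 3.1) |
| $\alpha$-layer, $2\le\alpha<\ell$ | $\gamma$ just below $\gamma^*$ | PPAD-complete (Thm. 6.5) |
| $\alpha$-layer, $2\le\alpha<\ell$ | $\gamma>\gamma^*$ | existence NP-complete (Thm. 6.5) |

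*Table 1. Here $\gamma\in(0,1)$ is fixed, $t=\lfloor\gamma q\rfloor$, and $\gamma^*=(\ell-\alpha+1)/\ell$. In the hardness results, $q$ is a large constant.*

## 2 Definitions and Notations

A *market* consists of residents and hospitals. Each resident has a strict list of acceptable hospitals, and is an *applicant* of those hospitals. Each hospital has $\ell$ strict rankings of its applicants. All hospitals have *capacity* $q$ and *depth* $t$, where $1\le t\le q$.

A resident is *private* if she lists only one hospital. The market is *uniform* if, in each layer, the rankings of all hospitals are restrictions of one order of the residents.

A *matching* $M$ assigns each resident to at most one acceptable hospital; capacity bounds are part of the definitions below. The residents in $M(h)$ are the *members* of $h$. A resident *desires* an acceptable hospital if she is unassigned or prefers it to her own. For an applicant $r$ of $h$ and a real number $d$, let

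$$\operatorname{supp}_d(r,h)=\bigl|\{i\in[\ell]: h\text{ ranks fewer than }d\text{ members above }r\text{ in layer }i\}\bigr|.$$

This number is nondecreasing in $d$.

### 2.1 $\alpha$-layer stability

**Definition 2.1.** A matching is *$\alpha$-layer stable* if every hospital $h$ has at most $q$ members, and $\operatorname{supp}_t(r,h)\le\ell-\alpha$ whenever $r$ desires $h$.

Thus each rejected applicant is outranked by $t$ members in at least $\alpha$ layers. For $q=t=1$, complete lists, and equally large sides, this is the pair and individual stability of [3] with one single-layered side.

### 2.2 Cutoff stability

**Definition 2.2.** Let $c\ge1$. A matching is *$c$-cutoff stable* if each hospital $h$ has a real cutoff $\beta_h\ge0$ such that:

1. $|M(h)|\le cq$, and $|M(h)|\ge q/c$ if some resident desires $h$;
2. $\operatorname{supp}_{ct}(r,h)\ge\beta_h$ for each member $r$;
3. $\operatorname{supp}_{t/c}(r,h)\le c\beta_h$ for each resident $r$ who desires $h$.

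For $c=1$, this is the stability notion of [14, Definitions 2.9 and 2.10] with a common depth. The requirement becomes weaker as $c$ grows.

### 2.3 Central computational problems

> **Cutoff Stable Matching**
> **Input:** A market.
> **Output:** A $c$-cutoff stable matching.

The problem **Layer Stable Matching** asks for an $\alpha$-layer stable matching instead. Unless stated otherwise, $\ell,q,t,\alpha$ and the rational number $c$ are constants. **All hardness results below hold for uniform markets in which each resident lists at most two hospitals.**

## 3 Tractable Cases and Membership in PPAD

### 3.1 Reserved seats

We use the familiar idea of giving different seats different priorities [10].

**Proposition 3.1.** *An $\alpha$-layer stable matching exists if $\alpha t\le q$. A $1$-cutoff stable matching exists if $\ell t\le q$ or $\ell\le2$. An $\ell$-cutoff stable matching always exists. Each can be found in polynomial time.*

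*Proof.* Split every hospital into departments, each using one layer. Residents list the departments of a hospital consecutively, in a fixed order. Compute a classical stable matching. If a resident desires $h$, then every department of $h$ is filled with residents it prefers to her.

For the first claim, give $t$ seats to each of $\alpha$ layers. If $\ell t\le q$, give $t$ seats to every layer, put the remaining seats in one more department, and take $\beta_h=0$. For the last claim, give $q$ seats to every layer and take $\beta_h=0$.

For $\ell=2$, give $t$ seats to a first department using layer 1, and $q-t$ seats to a second using layer 2. If all residents who desire $h$ have support $0$, take $\beta_h=0$. Otherwise layer 2 supports one of them, and hence all members of the second department. These members prefer the first department, so the first department holds the $t$ best members in layer 1. Thus $\beta_h=1$ works. ∎

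### 3.2 Fixed points

The existence part of the next statement is essentially that of [14]. We give a proof with a piecewise linear map, because this yields membership in PPAD.

**Proposition 3.2.** *Let $L\ge1$ be an integer and $\Delta=4\ell+2$. Every market has a matching and numbers $0\le\beta_h<\ell(L+1)/q$ such that:*

- *each hospital has at most $q$ members, and exactly $q$ if it is desired;*
- *members of $h$ have $\operatorname{supp}_{L+\Delta}\ge\beta_h$;*
- *residents who desire $h$ have $\operatorname{supp}_{L-\Delta}\le\beta_h$.*

*Finding such a matching is in PPAD.*

*Proof.* Take a variable $x_{rh}\in[0,1]$ for each acceptable pair. For an agent $v$, let $x(v)$ be the sum of its variables, and let $q_v$ be $1$ for a resident and $q$ for a hospital. Write $\langle\cdot\rangle_B$ for truncation to $[0,B]$.

Let $a_i(r,h)$ be the sum of $x_{r'h}$ over all $r'$ ranked above $r$ in layer $i$, and put

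$$\sigma(r,h)=\sum_{i=1}^{\ell}\langle L-a_i(r,h)\rangle_1 .$$

A pair $e=\{r,h\}$ has priority $\pi_h(e)=1+\sigma(r,h)$ at $h$. Its priority $\pi_r(e)$ at $r$ is a positive integer, strictly decreasing along her list. Let $B$ be an integer exceeding all possible priorities. With further variables $z_v\in[0,B]$, consider the map

$$x_e\mapsto\Bigl\langle x_e+\min_{v\in e}(\pi_v(e)-z_v)\Bigr\rangle_1,\qquad z_v\mapsto\langle z_v+x(v)-q_v\rangle_B .$$

This map of a box to itself is given by a circuit using addition, minimum, maximum, and multiplication by rational constants. Finding an exact rational fixed point of such a map is in PPAD [7].

At a fixed point, $z_v=B$ would force $x(v)=0$, and then $z_v$ would decrease. Hence $x(v)\le q_v$, with equality if $z_v>0$. Moreover:

- if $x_e>0$, then $\pi_v(e)\ge z_v$ at both endpoints;
- if $x_e<1$, then $\pi_v(e)\le z_v$ at some endpoint $v$, and this endpoint has $x(v)=q_v$.

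For a hospital $h$, let $P_i$ contain its pairs with $a_i\le L-1$, and $P_i'$ those with $a_i<L$. Both are initial segments of layer $i$, and $x(P_i')<L+1$. Put $\beta_h=\max(z_h-1,0)$. If $\beta_h>0$, then

$$q\beta_h\le\sum_r x_{rh}\sigma(r,h)\le\sum_i x(P_i')<\ell(L+1).$$

*Rounding.* Initially all hospitals are *active*, and the integral coordinates of $x$ are frozen. Consider the polytope of vectors $y$ with entries in $[0,1]$ that respect the frozen coordinates and satisfy:

- $\lfloor x(v)\rfloor\le y(v)\le\lceil x(v)\rceil$ for every agent;
- $y(P_i)=x(P_i)$ and $y(P_i')=x(P_i')$ for every active hospital and every layer.

Compute a vertex, freeze its integral coordinates, deactivate all hospitals with at most $\Delta$ fractional pairs, and repeat.

Suppose a vertex has a nonempty set $F$ of fractional pairs, but no hospital is deactivated. An active hospital with $d$ fractional pairs imposes at most $2\ell+1<d/2$ tight constraints on them. Any other agent imposes at most one, and only if it has at least two fractional pairs. So either there are fewer than $|F|$ tight constraints, or $F$ is a disjoint union of even cycles subject only to degree constraints. In both cases $y$ can move in two opposite directions, a contradiction. Thus we reach an integral $y$ in polynomial time, and each $y(P_i)$ and $y(P_i')$ is within $\Delta$ of its original value.

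*Verification.* A member $r$ of $h$ has $x_{rh}>0$, so her pair lies in $P_i'$ for at least $\sigma(r,h)\ge\beta_h$ layers. In each of these, at most $y(P_i')-1<L+\Delta$ members are above her.

If $r$ desires $h$, then $x_{rh}<1$. The endpoint provided above cannot be $r$, since she would then be assigned to a hospital at least as good as $h$. So $h$ is full and $\sigma(r,h)\le\beta_h$. Her pair therefore lies in $P_i$ for at most $\beta_h$ layers. In every other layer, all of $P_i$ is above her and $x(P_i)>L-1$, which gives $y(P_i)\ge L-\Delta$. ∎

Taking $L=t$ and $L=t+\Delta$, respectively, gives the following.

**Corollary 3.3.** *If $c>1$ and $t\ge c\Delta/(c-1)$, then Cutoff Stable Matching always has a solution and is in PPAD. The same holds for Layer Stable Matching if $t+\Delta+1\le(\ell-\alpha+1)q/\ell$.*

## 4 A Dichotomy for Cutoff Stability

### 4.1 Circuits

An instance of Pure-Circuit consists of nodes and gates, and may contain cycles. The nodes of a gate are distinct, and each node is the output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$, where $0$ and $1$ are called *pure*, subject to the following rules.

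- **NOT** (one input) and **NAND** (two inputs): the output is $0$ if all inputs are $1$, and is $1$ if some input is $0$.
- **PURIFY** (one input, two outputs): at least one output is pure. If the input is pure, both outputs equal it.

**Theorem 4.1** ([5, Corollary 2.3]). *Pure-Circuit with these gates is PPAD-complete, even if every node is the input of exactly one gate.*

A **SPLIT** gate is like PURIFY, except that both outputs negate a pure input. We replace each PURIFY gate by an odd number of NOT gates followed by a SPLIT gate. We may also insert an even number of NOT gates between the gate producing a node and the gate reading it. A solution of the modified circuit yields a solution of the original.

Each gate shares nodes with at most three others. So we can color the gates with four colors such that gates sharing a node have different colors.

In our reductions a node becomes a *wire*, which is a set of residents. Their first choice belongs to the producing gate and their second choice to the reading gate. A resident is *retained* if she gets her first choice, and *released* otherwise. Each reduction specifies when a wire has value $0$ or $1$; otherwise its value is $\bot$.

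### 4.2 PPAD-hardness when reserved seats do not suffice

We first show how to control a hospital's cutoff. A *top set* of a hospital is a set of applicants that precedes all its other applicants in every layer.

**Lemma 4.2.** *Let $\ell\ge3$ and $1\le c<\ell/(\ell-1)$. Let $E\ge(c-1)q$ be an integer with $t+E<q-E$. Consider a $c$-cutoff stable matching and a desired hospital $h$ with a top set of size at most $t-E$. Then no resident of the top set desires $h$. If the top set contains $u$ members, and $k\in\{1,2\}$ satisfies*

$$\ell(t+E-u)<k(q-E-u),$$

*then every resident who desires $h$ has $\operatorname{supp}_{t-E}\le k-1$.*

*Proof.* We have $t-E\le t/c$, $ct\le t+E$, and $|M(h)|\ge q-E$. If a top resident desires $h$, then $c\beta_h\ge\ell$, so $\beta_h>\ell-1$. Every member is then supported by all layers at depth $t+E$. This gives $|M(h)|\le t+E$, a contradiction.

At least $q-E-u$ members lie outside the top set. Their total support at depth $t+E$ is at most $\ell(t+E-u)$. So one of them has support at most $k-1$. Hence $c\beta_h\le c(k-1)<k$. ∎

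The reduction rests on the following effect. A top resident serves all layers while using one seat. When she is lost, serving the layers takes more than one seat, so the hospital must dismiss other residents. Losing residents thus forces a hospital to release residents, which implements negation. With four or more layers, it releases more than it loses.

**Theorem 4.3.** *Let $\ell\ge4$ and $1/\ell<\gamma<1$. There is $c_0>1$ such that, for every rational $c\in(1,c_0]$ and every sufficiently large $q$, Cutoff Stable Matching with $t=\lfloor\gamma q\rfloor$ is PPAD-complete.*

*Proof.* Membership follows from Corollary 3.3. For hardness, put

$$T=\Bigl\lfloor\frac{q-t}{\ell-1}\Bigr\rfloor,\qquad w=t-T,\qquad E=\lceil(c-1)q\rceil+\ell,$$

$$\eta=3\ell E,\qquad\theta=3\ell\eta,\qquad s=100\theta .$$

Since $1/\ell<\gamma<1$, both $T$ and $w$ grow linearly in $q$. Choose $c_0<\ell/(\ell-1)$ so close to $1$ that $10s\le\min(T,w)$ for large $q$.

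Every hospital will have at least $2q$ private applicants. In a $c$-cutoff stable matching it is therefore desired, and it has at most $w+\ell T+E$ members. Suppose its top set contains $w-x$ members. Since $w+\ell T\le q$, the inequality in Lemma 4.2 follows from $\ell(T+x+E)<k(\ell T+x-E)$. Consequently:

**(A)** if $x\le-2E$, residents who desire the hospital have $\operatorname{supp}_{t-E}=0$;

**(B)** if $x\le2s$, they have $\operatorname{supp}_{t-E}\le1$.

**Wires.** Each original node gets a wire of size $s$. Replace each PURIFY gate by $21$ NOT gates, with output sizes $s,\frac{21}{20}s,\frac{22}{20}s,\dots,2s$, followed by a SPLIT gate. At every gate, the total output size is now at most $1.05$ times the size of each input wire.

A wire has value $1$ if at most $\eta$ of its residents are retained, and value $0$ if at most $\theta$ are released. Each gate consists of two hospitals, a negator and a converter.

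**The negator.** Let $S\le2s$ be the total size of the gate's input wires. The top set consists of these wires and $w-S+2\eta+2E$ private residents. There are also private groups $B_1,\dots,B_\ell$ of size $2q$, and groups $G_1,\dots,G_\ell$ of size $T$. Residents of the $G_i$ list the negator first and the converter second. With indices modulo $\ell$, layer $i$ is

$$\text{top set}\succ G_i\succ B_i\succ B_{i-1}\succ\dots\succ B_{i+1}\succ\text{the rest}.$$

By Lemma 4.2, the top set contains $w-x$ members, where

$$x=(\text{number of retained input residents})-2\eta-2E\le 2s.$$

Let $d_i$ be the number of released residents of $G_i$, and let $n=\sum_i d_i$.

**Claim 1.** *If all inputs are $1$, then $n\le\theta$. If an input wire of size $s'$ is $0$, then $n\ge1.05s'$.*

In the first case, $-2\eta-2E\le x\le-2E$. By (A), either $d_i=0$ or $G_i$ contains at least $T+x-E$ members. So $d_i\le3\eta$ and $n\le\theta$.

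In the second case, $x\ge s'-2\theta$. Put $y=x-E$. Let $b_j$ count the members in $B_j$, and let $b=\sum_jb_j$. The capacity bound gives

$$n\ge b-x-E.\tag{1}$$

Each $B_j$ contains a resident who desires the negator. By (B), for each $j$ the inequality

$$b_j+b_{j+1}+\dots+b_i\ge y+d_i\tag{2}$$

holds for all but at most one $i$. Taking $i\in\{j,j+1\}$ shows that $b_j+b_{j+1}\ge y$. Hence $b\ge\ell y/2$.

We show that $b\ge2.1y$. This is immediate for $\ell\ge5$, so suppose that $\ell=4$ and $b<2.1y$. Then $b_j+b_{j+1}<1.1y$ for all $j$. By (1), $n\ge y-2E>0.8y$, so by symmetry we may assume $d_1>0.2y$.

For $j=4$, inequality (2) fails at $i=1$. It therefore holds at $i=4$, which gives $b_4\ge y$ and $b_3<0.1y$. For $j=3$, it now fails at $i=3$. It also fails at $i=1$, because $b_3+b_4+b_1<1.2y$. This is a contradiction.

Finally, (1) gives $n\ge1.1x-3.1E\ge1.1s'-3\theta\ge1.05s'$. ⋄

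**The converter.** The negator is free to choose whom it releases. The converter turns their number into the release of specific residents.

Its top set consists of $w+2E$ private residents. Let $k\in[4]$ be the gate's color. In each layer $i\ne k$, the top set is followed by a separate private group of size $2q$, and then by the rest. Layer $k$ is

$$\text{top set}\succ G_1\cup\dots\cup G_\ell\succ\text{queue}\succ\text{the rest},$$

where the queue is an ordered group of $2q$ residents whose first choice is the converter.

Put $T'=T-3E$, and number the first $T'$ residents of the queue backwards, from $T'$ down to $1$. The first output wire consists of those with the smallest numbers. For SPLIT, the second output wire consists of those numbered $s+1,\dots,2s$. The remaining queue residents are private.

**Claim 2.** *All queue residents with number greater than $n$ are retained, and at most $\eta$ of those with number at most $n$ are retained.*

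By (A), a resident who desires the converter has at least $T'$ non-top members above her in every layer. So each of the $\ell-1$ private groups contains at least $T'$ members. This leaves at most $T'+\eta$ seats for the $G_i$ and the queue. In layer $k$, consider the $n$ released residents of the $G_i$, followed by the queue. The first $T'$ residents of this sequence must be members, and at most $\eta$ others can be. ⋄

**Correctness.** By the two claims, all outputs are $0$ if all inputs are $1$, and all outputs are $1$ if some input is $0$. For SPLIT, the first output is $1$ if $n\ge s$, and the second is $0$ otherwise. So the wire values solve the circuit.

**Uniformity.** In layer $i$, order the non-private residents in four blocks:

1. output wires of gates whose color is not $i$;
2. the groups $G_j$ of gates of color $i$;
3. output wires of gates of color $i$;
4. the remaining groups $G_j$.

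Within each gate, use the queue order for its wires and the negator's order for its groups. This respects every comparison specified above. Private residents can then be inserted wherever their hospital requires. ∎

## 5 Inapproximability

With a large factor $c$, a hospital has many spare seats, and capacity no longer forces it to release anybody. We now use the lower cutoff on support instead. The input residents deprive certain *relay* residents of almost all their support, so these must be dismissed. Each dismissal vacates part of one further layer. Together, the vacated layers support the output residents so strongly that they must be admitted.

**Theorem 5.1.** *For every integer $c\ge2$, there are $\ell=O(c^{20})$ and parameters $q,t$ for which Cutoff Stable Matching is PPAD-complete. For any $\varepsilon>0$, one can choose $q$ and $t$ so that $(1+\varepsilon)$-cutoff stable matchings always exist.*

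*Proof.* Put

$$k=2c^2,\qquad K=9c^6,\qquad\Lambda=6k^4K^2,\qquad\ell=4\Lambda.$$

For any integer $s\ge3\ell$, let $t=2cs$ and $q=s\Lambda/c^2$. Then $t/c=2s$ and $ct=ks$. Corollary 3.3 gives membership in PPAD, and gives the second claim when $s$ is large.

**Wires.** A *unit* is a set of $s$ residents. A wire consists of $k$ *parts*, each made of $k$ units. It has value $1$ if all its residents are retained, and value $0$ if none is.

Each gate becomes one hospital. We associate a family $\mathcal J$ of sets of input residents with each of its output wires. For the second output of SPLIT, $\mathcal J$ consists of the $k$ parts of the input wire. For every other output, its only element is the set of all input residents.

**Rankings.** Divide the layers into four classes of size $\Lambda$, one for each color. Each hospital has $\Lambda/c$ groups of $cq+1$ private *fillers*. In layers outside the class of its color, it ranks all fillers first. Each filler group comes at the very top in $2c$ of these layers.

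A layer in the hospital's own class starts with a *head*, followed by all fillers and then by the rest. We assign $K$ separate layers to each unit, as follows.

- For an input unit, each head consists of that unit.
- For an output unit $O$, each head consists of $k$ new private *relay units* for every $J\in\mathcal J$, followed by $O$.
- For a relay unit $X$ created for $J$, each head is $J\succ X$.

There are at most $2k^2+2k^2+2k^4K\le\Lambda/K$ units, so the class has enough layers. Unused layers have empty heads.

**The cutoff.** Fix a $c$-cutoff stable matching and a hospital $h$. Every filler group contains a resident who desires $h$, so $|M(h)|\ge q/c$. The total support of the members at depth $ct$ is at most $\ell ct$. Hence

$$\beta_h\le\frac{\ell ct}{q/c}=8c^5,\qquad\text{so}\qquad c\beta_h<K.$$

Suppose $\beta_h\le1$. A filler who desires $h$ is then unsupported at depth $2s$ in one of her group's $2c$ layers. So every filler group contains at least $2s$ members. This gives $|M(h)|\ge2s\Lambda/c=2cq$, which is impossible. Thus $\beta_h>1$.

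There are at most $s\Lambda/K$ non-fillers, so at least $s\Lambda/c^3-s\Lambda/K\ge ct$ fillers are members. At depth $ct$, a non-filler is therefore supported only in layers whose head contains her. We obtain two rules for each unit.

- **Admission.** If fewer than $2s$ members precede one of its residents in each of its $K$ layers, she does not desire $h$.
- **Exclusion.** If at least $ct$ members precede the unit in all but at most one of the heads containing it, it contains no member.

**Correctness.** By the admission rule, all released input residents are members. Consider a relay unit created for $J$. If $J$ contains at most $s$ members, the whole unit is admitted. If $J$ contains at least $ct$ members, the whole unit is excluded. For an output wire, it follows that:

1. if every $J\in\mathcal J$ contains at least $ct$ members, then its relays are excluded, and it has value $1$;
2. if some $J\in\mathcal J$ contains at most $s$ members, then $ks=ct$ relay members precede each of its units in each of that unit's heads, and it has value $0$.

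This verifies NOT and NAND, and SPLIT on pure inputs. If the second output of SPLIT is not $0$, then each input part contains more than $s$ members. The whole input then contains more than $ks=ct$ members, so the first output is $1$.

**Uniformity.** In a layer of class $i$, first list the fillers of all hospitals whose color is not $i$, in the required orders. Then concatenate the rankings of the hospitals of color $i$, which have disjoint sets of applicants. Put all remaining residents last. ∎

By Proposition 3.1, the factor $c=\ell$ is achievable in polynomial time. The polynomial relation between $c$ and $\ell$ in Theorem 5.1 is therefore best possible up to the exponent.

## 6 $\alpha$-Layer Stability

This notion imposes no lower cutoff, so only a lack of seats can force a release. We first treat three layers and then extend the results by padding.

### 6.1 PPAD-hardness for three layers

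Let $\ell=3$ and $\alpha=2$. For an integer $\rho\ge1$, put

$$s=100\rho,\qquad\tau=1000\rho,\qquad t=2\tau,\qquad q=3\tau+\rho.$$

A wire has $s$ residents. It has value $1$ if at least $0.9s$ are retained, and value $0$ if at most $0.1s$ are.

The hospital for a gate refines the example from the introduction. Its applicants are the input residents $I$, a private group $D$ of size $2s$, and three groups $B_1,B_2,B_3$ of size $q+1$ whose residents list it first. Each group has the same internal order in all layers. Let $B_1'$ be the first $\tau-s/2$ residents of $B_1$, and let $B_1''$ be the others. The rankings are

$$\begin{aligned}
\text{layer 1:}\quad&B_1\succ I\succ B_3\succ\cdots\\
\text{layer 2:}\quad&B_2\succ I\succ B_1'\succ D\succ B_1''\succ\cdots\\
\text{layer 3:}\quad&B_3\succ D\succ B_2\succ\cdots
\end{aligned}$$

The first output wire occupies positions $\tau-2s+1,\dots,\tau-s$ of $B_2$. For SPLIT, the second occupies positions $\tau-s+1,\dots,\tau$. All other residents of the $B_i$ are private.

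**Lemma 6.1.** *In every $2$-layer stable matching, the wire values satisfy the gate. Moreover, the first output wire is entirely retained if some input is $0$, or if the gate is SPLIT and its second output is not $0$.*

*Proof.* Let $a,d,b_i$ count the members in $I,D,B_i$. Let $p_i$ be the length of the longest initial segment of $B_i$ consisting of members. The first non-member of $B_i$ desires the hospital, so she is unsupported in one of the two layers where $B_i$ is displayed. Taking the larger of her two counts gives

$$b_2+a+p_1+d^*\ge2\tau,\qquad b_3+d+p_2\ge2\tau,\qquad b_1+a+p_3\ge2\tau,\tag{3}$$

where $d^*=d$ if $p_1\ge\tau-s/2$, and $d^*=0$ otherwise.

The numbers $b_1+a$, $b_2+d$, and $b_3$ sum to at most $3\tau+\rho$. By (3), any two sum to at least $2\tau$, so each is at most $\tau+\rho$. Consequently,

$$p_2+d\ge\tau-\rho,\qquad b_2-p_2\le2\rho.\tag{4}$$

An input resident has at most $\tau+\rho+2s<2\tau$ members above her in layers 1 and 2. So all released input residents are members.

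If some input is $0$, then $a\ge0.9s$, and hence $p_1<\tau-s/2$. Now (3) gives $b_2\ge\tau-\rho$, so $d\le2\rho$. By (4), $p_2\ge\tau-3\rho$. Thus all outputs are $1$, and the first is entirely retained.

If all inputs are $1$, then $a\le0.2s$. In layer 2, a resident of $D$ has at most $b_2+d+a+\tau-s/2<2\tau$ members above her. In layer 3 she has at most $b_3+d<2\tau$. So $d=2s$, and $p_2\le\tau+\rho-2s$. By (4), at most $3\rho$ output residents are retained, and all outputs are $0$.

Finally, consider SPLIT with any input. If $p_2\ge\tau-s$, the first output is entirely retained. Otherwise (4) shows that the second is $0$. ∎

**Proposition 6.2.** *For every integer $\rho\ge1$, Layer Stable Matching with $\ell=3$, $\alpha=2$, $q=3001\rho$, and $t=2000\rho$ is PPAD-hard.*

*Proof.* By Lemma 6.1, it remains to make the market uniform. Insert a chain of four NOT gates at each node. Keep every wire contiguous, with a fixed internal order, in all rankings.

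In layer 1 of the gadget, inputs precede outputs. In layers 2 and 3, outputs precede inputs. Permute the layers at the inserted gates so that, in every chain, each layer plays both roles.

Fix a layer, contract each wire, and suppose the union of the hospitals' orders has a directed cycle. By transitivity, consecutive arcs of a shortest cycle come from different hospitals. So the cycle visits only wires, entering each through one of its hospitals and leaving through the other. It must therefore traverse an entire inserted chain in one direction. This is impossible, since the chain contains both orientations. A linear extension of the union is the required common order. ∎

### 6.2 NP-hardness for three layers

As an intermediate step, we allow hospitals to have different capacities and depths.

**Proposition 6.3.** *For $\ell=3$, deciding whether a $2$-layer stable matching exists is NP-hard when every hospital has $(q,t)\in\{(3001,2000),(1,1)\}$.*

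*Proof.* We reduce from 3-SAT with three distinct variables per clause and at most four occurrences per variable, which is NP-complete [15]. Use the gadget with $\rho=1$.

For each variable, create two SPLIT hospitals, one per literal. Connect the second output of each to the input of the other through four NOT gates, as above. For each occurrence of a literal, designate a separate *literal resident* in the first output of its hospital. The rest of that output is private.

Each clause becomes a hospital with $q=t=1$, which is the second choice of its three literal residents. It ranks these first, in the order of their variables. They are followed by three private residents, ranked in the three cyclic orders. For uniformity, concatenate the common orders of the variable gadgets and put the private residents of the clauses last.

Suppose there is a stable matching. Every clause hospital holds a literal resident, since otherwise one of its private residents desires it and has support at least $2$. If a literal's hospital releases a literal resident, its second output is $0$ by Lemma 6.1. The opposite literal's hospital then has input $0$ and retains all its literal residents. So the released literal residents define a consistent satisfying assignment.

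Conversely, a gate hospital has the following two states, in which it admits initial segments of the $B_i$:

$$(a,d,b_1,b_2,b_3)=(0,2s,\tau,\tau-2s,\tau)\quad\text{or}\quad(s,0,\tau-s,\tau,\tau).$$

The first state releases all outputs, and the second retains them. In both, the displayed part of every layer contains exactly $2\tau$ members. Every resident who desires the hospital follows all these members in two layers.

Given a satisfying assignment, use the first state for true literals and the second for false literals, and alternate along the NOT gates. Let each clause hospital admit its best released literal resident. This matching is stable. ∎

### 6.3 Any number of layers

Let $2\le\alpha<\ell$, and put $j=\ell-\alpha+1$ and $m=\min(\lfloor j/2\rfloor,\ell-j)\ge1$.

**Lemma 6.4.** *Consider a three-layer market in which the capacity $q'$ and depth $t'$ of every hospital satisfy*

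$$t'\le q'<t\le q-q',\qquad\ell t-jq\ge m(3t'-2q')+\ell.$$

*By adding private residents, one can construct an $\ell$-layer market with parameters $q,t$ whose $\alpha$-layer stable matchings restrict to exactly the $2$-layer stable matchings of the original. The construction preserves uniformity.*

*Proof.* Use $m$ copies of each original layer, together with $j-2m$ *open* and $\ell-j-m$ *closed* copies of layer 1. Give each hospital $q-q'$ private fillers.

Each new ranking consists of a head of fillers, the original applicants, and the remaining fillers. The head has size $t-t'$ in the first $3m$ layers, $t-q'-1$ in open layers, and $t$ in closed layers. The total size of the heads is

$$\ell t-3mt'-(j-2m)(q'+1)\ge j(q-q').$$

Fill the heads by cycling through the fillers. Since $t\le q-q'$, each filler lies in at least $j$ different heads. So every $\alpha$-layer stable matching admits all fillers, which leaves $q'$ seats.

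Suppose all fillers and at most $q'$ original applicants are admitted. An original applicant with original support $\sigma$ then has support $j-2m+m\sigma$. This is at most $\ell-\alpha=j-1$ exactly when $\sigma\le1$. ∎

**Theorem 6.5.** *Let $2\le\alpha<\ell$, $\gamma^*=(\ell-\alpha+1)/\ell$, and $\mu=\min(\gamma^*,1-\gamma^*)$. Fix $\gamma\in(0,1)$, let $q$ be sufficiently large, and let $t=\lfloor\gamma q\rfloor$.*

1. *If $\gamma<\gamma^*$, an $\alpha$-layer stable matching always exists. If also $\gamma\ge\gamma^*-\mu^2/20000$, finding one is PPAD-complete.*
2. *If $\gamma>\gamma^*$, deciding whether one exists is NP-complete.*

*Proof.* In the first case, Corollary 3.3 gives existence and membership. For hardness, apply Lemma 6.4 to Proposition 6.2 with $\rho=\lfloor\mu q/10^4\rfloor$. Then $q'\le0.31\mu q$, so $q'<t\le q-q'$. Also $3t'-2q'=-2\rho$ and $m\ge\mu\ell/3$. For large $q$,

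$$\ell t-jq\ge-\ell\Bigl(\frac{\mu^2q}{20000}+1\Bigr)\ge-2m\rho+\ell .$$

In the second case, $t$, $q-t$, and $\ell t-jq$ all grow with $q$. So Lemma 6.4 applies to Proposition 6.3. Membership in NP is clear. ∎

The same gadget gives hardness of cutoff stability for three layers.

**Corollary 6.6.** *The conclusion of Theorem 4.3 also holds for $\ell=3$ and $2/3\le\gamma<1$.*

*Proof.* Membership follows from Corollary 3.3. Put

$$E=\lceil(c-1)q\rceil,\qquad\rho=\Bigl\lceil\frac{q-t+2E}{1001}\Bigr\rceil,\qquad u=t-E-2000\rho.$$

For $c$ close to $1$ and large $q$, we have $u\ge0$, $\rho>5E+1001$, and $t+E<q-E$.

Take the market of Proposition 6.2 and give each hospital a top set of $u$ private residents. Since $q+E-u\le3001\rho$, each hospital has more than $cq$ private applicants and is desired. Furthermore,

$$3(t+E-u)=6000\rho+6E<2(3001\rho-1001-2E)\le2(q-E-u).$$

By Lemma 4.2, a $c$-cutoff stable matching admits all top residents, and residents who desire a hospital have $\operatorname{supp}_{t-E}\le1$. Deleting the top residents leaves a $2$-layer stable matching with capacity $3001\rho$ and depth $2000\rho$. ∎

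## 7 Open Problems and Conclusions

Large capacities restore the existence of approximately stable matchings under multi-modal preferences. Unless PPAD is tractable, they do not restore an efficient algorithm. This holds even when all hospitals rely on the same few criteria, such as common examination scores. Several questions remain open.

1. What is the complexity of cutoff stability for $\ell=3$ and $1/3<\gamma<2/3$? This is the only range missing from our classification for fixed $\gamma\in(0,1)$, large $q$, and small error.
2. What is the complexity of $\alpha$-layer stability between $\gamma=1/\alpha$ and the range covered by Theorem 6.5? The proof of Theorem 5.1 does not transfer, since it relies on the lower cutoff.
3. What is the best factor $c$ achievable in polynomial time? Assuming that PPAD is intractable, it lies between $\Omega(\ell^{1/20})$, for infinitely many $\ell$, and $\ell$.

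## References

[1] M. Bentert, N. Boehmer, K. Heeger, and T. Koana. Stable matching with multilayer approval preferences: Approvals can be harder than strict preferences. arXiv:2205.07550, 2022.

[2] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six candidates are often enough to win a voter majority. In *STOC*, 2025.

[3] J. Chen, R. Niedermeier, and P. Skowron. Stable marriage with multi-modal preferences. In *EC*, 2018. arXiv:1801.02693.

[4] G. Csáji. Finding integral stable matchings is PPAD-complete: Unimodular hypergraphs, network $b$-matchings, and kernels in perfect graphs. arXiv:2611.28976, 2026.

[5] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In *FOCS*, 2022. arXiv:2209.15149.

[6] E. Elkind, J. Lang, and A. Saffidine. Condorcet winning sets. *Social Choice and Welfare*, 44, 2015.

[7] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39, 2010.

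[8] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69, 1962.

[9] S. Kintali, L. J. Poplawski, R. Rajaraman, R. Sundaram, and S.-H. Teng. Reducibility among fractional stability problems. *SIAM Journal on Computing*, 42, 2013.

[10] S. D. Kominers and T. Sönmez. Matching with slot-specific priorities: Theory. *Theoretical Economics*, 11, 2016.

[11] S. Miyazaki and K. Okamoto. Jointly stable matchings. *Journal of Combinatorial Optimization*, 38, 2019.

[12] T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. *American Economic Review*, 108, 2018.

[13] H. Song, T. Nguyen, and Y.-S. Lin. A few good choices. arXiv:2506.22133, 2025.

[14] H. Song, T. Nguyen, and Y.-S. Lin. Matching with committee preferences. arXiv:2602.19009, 2026.

[15] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8, 1984.
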